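# A sharp aperiodicity threshold for normal approximation in generalized urn models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized urn model the frequencies are independent integer random variables conditioned on their sum, here taken equal to its mean. Mirakhmedov (2026) showed that a sum of functions of the frequencies is asymptotically normal if its Lyapunov ratio $\beta$ tends to zero, an aperiodicity characteristic $M$ tends to infinity, and $\ln B=o(M)$, where $B^2$ is the variance of the conditioning sum. We determine how far this can be improved. Let $K$ be the sum of the third absolute central moments of the variables divided by $B^2$. We prove that the error of the normal approximation is $O(\beta+M^{-1/2}+Ke^{-M/2})$. Examples with identically distributed variables attain each of the last two terms under any centering and scaling. Thus, when $\beta\to0$, the condition $M-2\ln K\to\infty$ suffices for normality, and no fixed lower bound on this difference does.

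For large $M$ and $\ln K\le(1/2+c_0)M$, where $c_0$ is a small absolute constant, we also prove a lower bound in every individual model. The largest error over possibly randomized statistics with $\beta=O(M^{-1/2})$ is $1-1/Q+O(M^{-1/2})$, where $Q$ is the ratio of the probability of the conditioning event to its Gaussian approximation. This fails if $1/2+c_0$ is replaced by a large constant.

**Keywords:** urn models, decomposable statistics, Berry–Esseen bound, local limit theorem, almost periodicity.

**AMS Subject Classification:** 60F05, 60C05, 60E10.

## 1. INTRODUCTION

In many allocation and sampling schemes the cell frequencies are distributed as independent random variables (r.v.s) conditioned on their sum. Multinomial allocation, sampling without replacement and random forests are of this kind; see Holst (1979) and Kolchin (1986). A limit theorem for the whole class needs an arithmetic assumption, because one equation among integers can encode many constraints. We ask how strong this assumption must be.

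We use the setting of Mirakhmedov (2026). Let $\xi_{l,m}$, $l=1,\dots,s$, $m\ge1$, be independent non-negative integer r.v.s, and let $\zeta_l=\sum_m\xi_{l,m}$. Assume throughout that $E\zeta_l=n_l$ and $P\{\zeta_l=n_l\}>0$. The frequencies of $s$ independent *generalized urn models* (GUMs) are defined by
$$\mathcal L\big((\eta_{l,m})\big)=\mathcal L\big((\xi_{l,m})\mid\zeta_1=n_1,\dots,\zeta_s=n_s\big).\tag{1}$$
We study the statistics
$$R=\sum_m f_m(\eta_{1,m},\dots,\eta_{s,m}).\tag{2}$$
The functions $f_m$ may be random, provided they are independent of each other and of the model. The parameters of the model are
$$B_l^2=\operatorname{var}\zeta_l,\qquad \varrho_l=B_l^{-3}\sum_mE|\xi_{l,m}-E\xi_{l,m}|^3,\qquad K_l=B_l\varrho_l,$$
$$T_l=\frac1{2s(s+1)^2K_l},\qquad M_l=\min_{T_l\le u\le\pi}\sum_m\big(1-|Ee^{iu\xi_{l,m}}|^2\big),\qquad \mathbf M=\min_lM_l.\tag{3}$$
Let $\Delta$ be the Kolmogorov distance between the standardized statistic and the normal law, and let $\beta$ be its Lyapunov ratio. Both are defined in Section 2.

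The Fourier approach to (2) goes back to Bartlett (1938). Quine and Robinson (1982) obtained a Berry–Esseen bound for the number of empty cells. Janson (2001) proved a general conditional central limit theorem for identically distributed r.v.s. Klein, Lagnoux and Petit (2019) gave a rate under assumptions that keep $K$ bounded and $M$ proportional to the number of cells. For general GUMs, Mirakhmedov (2026, Theorem 3.2), refining Mirakhmedov et al. (2014), gives
$$\Delta\le C(s)\Big(\beta+\frac1{\sqrt{\mathbf M}}+\sum_l\big[\varrho_l+B_le^{-\mathbf M/4s}\big]\Big),\tag{4}$$
and deduces asymptotic normality under the condition $\ln B_l=o(M_l)$. Related logarithmic conditions occur in local limit theorems (Mukhin, 1991). Dolgopyat and Hafouta (2022) showed that such a condition is close to optimal for local Edgeworth expansions of unconditioned sums of bounded r.v.s. We have found no corresponding lower bounds for (2).

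We replace (4) by
$$\Delta\le C(s)\Big(\beta+\frac1{\sqrt{\mathbf M}}+\sum_lK_le^{-M_l/2}\Big)\tag{5}$$
and show that, already for $s=1$, no term can be reduced by more than a constant factor. We also describe how normality breaks down. Up to and slightly beyond the threshold $M=2\ln K$, the law of $R$ contains an approximately Gaussian component whose mass does not depend on the functions $f_m$. For a suitable statistic, the remaining mass escapes to infinity.

Section 2 constructs this component. Section 3 states the general results, and Section 4 proves them. Section 5 contains the extremal models.

We assume that all series of moments converge absolutely and that the normalizing variances are positive. The letters $c,C$ denote positive absolute constants, and $c(s),C(s)$ depend only on $s$; their values may change. We write $a\asymp b$ if $cb\le a\le Cb$. Lebesgue measure is denoted by $\operatorname{mes}$, and $\Phi$ is the standard normal law or its distribution function. For a r.v. $X$ we put $X^*=X-X'$, where $X'$ is an independent copy.

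## 2. A FORMAL CONSTRUCTION OF THE GAUSSIAN COMPONENT

Write $\xi_m^s=(\xi_{1,m},\dots,\xi_{s,m})$ and set
$$\Lambda=\sum_mEf_m(\xi^s_m),\qquad\gamma_l=B_l^{-2}\sum_m\operatorname{cov}(f_m(\xi_m^s),\xi_{l,m}),$$
$$g_m=f_m(\xi_m^s)-Ef_m(\xi_m^s)-\sum_l\gamma_l(\xi_{l,m}-E\xi_{l,m}),$$
$$\sigma^2=\sum_mEg_m^2,\qquad\tilde g_m=g_m/\sigma,\qquad \beta=\sum_mE|\tilde g_m|^3.$$
The r.v. $G=\sum_m\tilde g_m$ is uncorrelated with every $\zeta_l$. Its conditional law in (1) is the law of $\tilde R=(R-\Lambda)/\sigma$. Put
$$\Delta=\sup_x|P\{\tilde R<x\}-\Phi(x)|,\qquad Q_l=\sqrt{2\pi}B_lP\{\zeta_l=n_l\},\qquad Q=\prod_lQ_l.$$
Thus $Q_l\to1$ is the local limit theorem at the point $n_l$. When only one GUM is involved, we omit the index $l$.

*Step 1.* Identify $\mathbb R/2\pi\mathbb Z$ with $[-\pi,\pi]$ and split it into
$$A_0=\{|u|<T\},\qquad A_1=\{T\le|u|\le\pi\}.$$
Fourier inversion gives Bartlett's formula for the characteristic function (ch.f.):
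$$Q\,Ee^{it\tilde R}=\prod_l\frac{B_l}{\sqrt{2\pi}}\int_{[-\pi,\pi]^s}E\exp\Big\{itG+i\sum_lu_l(\zeta_l-n_l)\Big\}du.\tag{6}$$
Let $\Theta(t)$ be the right side of (6) with integration restricted to $|u_l|<T_l$ for all $l$. Near the threshold the remaining integral need not be small. We shall remove it by inserting a weight.

*Step 2.* For each GUM, Section 4 provides an auxiliary statistic $L=\sum_mh_m$, where $h_m=h_m(\xi_m)$ and
$$|h_m|\le2,\qquad Eh_m=0,\qquad\sum_mEh_m^2\le2M.\tag{7}$$
Fix
$$\kappa=10^{-3},\qquad\theta_0=10^{-8},\qquad c_0=\kappa\theta_0/8,\qquad J=\lceil100\theta_0^2M\rceil.$$
We make no attempt to optimize these constants. Define
$$w(x)=e^x\sum_{j=0}^J\frac{(-x)^j}{j!},\qquad W'=w(\theta_0L),\qquad W=w(\min(\theta_0L,0)).$$
For $x\le0$ we have $w(x)=P\{Poi(|x|)\le J\}$, where $Poi$ denotes a Poisson r.v. For $x>0$ we have $|1-w(x)|\le e^x\sum_{j>J}x^j/j!\le2^{-J}e^{3x}$. Hence
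$$0\le W\le1,\qquad|W-W'|\le2^{-J}e^{3\theta_0L}.\tag{8}$$

*Step 3.* The number $w(\theta_0x)$ is the value at $z=0$ of the Taylor polynomial of degree $J$ of $z\mapsto e^{zx}$ about $\theta_0$. Apply Cauchy's formula to the terms with $j\le J$, and separately to those with $j>J$. This gives
$$w(\theta_0x)=\int e^{zx}\alpha(dz)=1+\int e^{zx}\alpha'(dz),$$
with complex measures not depending on $x$:

- $\alpha$ is carried by the circle $|z-\theta_0|=\kappa\theta_0/10$ and has variation at most $2\cdot10^{4J}$;
- $\alpha'$ is carried by the circle $|z-\theta_0|=2\theta_0$ and has variation at most $2^{-J}$.

Using the first representation on $A_1$ and the second on $A_0$, we get
$$\sqrt{2\pi}B\,W'\,\mathbf I\{\zeta=n\}=\int e^{zL+iu(\zeta-n)}\,d(\omega^0+\omega^1),\tag{9}$$
where, with $\delta_0$ the unit mass at $z=0$,
$$\omega^0=\frac B{\sqrt{2\pi}}\,\delta_0\otimes du|_{A_0},\qquad\omega^1=\frac B{\sqrt{2\pi}}\big(\alpha'\otimes du|_{A_0}+\alpha\otimes du|_{A_1}\big).$$

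*Step 4.* Define a positive measure on the line by
$$\mu(I)=Q\,E\Big[\mathbf I\{G\in I\}\prod_lW_l\;\Big|\;\zeta_1=n_1,\dots,\zeta_s=n_s\Big]\le Q\,P\{\tilde R\in I\}.\tag{10}$$
We shall choose $L$ so that $\omega^1$ contributes an exponentially small amount. The Fourier transform of $\mu$ is then close to $\Theta(t)$, and $\mu$ is close to $\Phi$.

## 3. THE GENERAL RESULTS

**Theorem 3.1.** *Let $s$ be fixed. If $\beta\to0$ and $M_l-2\ln K_l\to\infty$ for $l=1,\dots,s$, then $\Delta\to0$.*

**Theorem 3.2.** *Inequality (5) holds for every model (1) and every statistic (2).*

The next two theorems assume that
$$M_l\ge M_0,\qquad\ln K_l\le\big(\tfrac12+c_0\big)M_l,\qquad l=1,\dots,s,\tag{11}$$
where $M_0$ is a sufficiently large absolute constant.

**Theorem 3.3.** *Assume (11). Then $Q_l\ge1-CM_l^{-1/2}$. For every statistic (2) and every interval $I$,*
$$Q\,P\{\tilde R\in I\}\ge\Phi(I)-C(s)\big(\beta+\mathbf M^{-1/2}\big).\tag{12}$$
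*Consequently,*
$$\Delta\le1-\frac1Q+C(s)\big(\beta+\mathbf M^{-1/2}\big).\tag{13}$$

**Theorem 3.4.** *Assume (11). For each $l$ there is a statistic (2), with random functions $f_m$, such that*
$$\beta\le CM_l^{-1/2},\qquad\Delta\ge1-\frac1{Q_l}-CM_l^{-1/2}.$$

For $s=1$ these two theorems determine the largest error in each model up to $O(M^{-1/2})$. For general $s$ they immediately give the following criterion.

**Corollary 3.5.** *Let $s$ be fixed, and let a sequence of models satisfy (11) and $\mathbf M\to\infty$. Then $\Delta\to0$ for every sequence of possibly randomized statistics with $\beta\to0$ if and only if*
$$P\{\zeta_l=n_l\}\sim\frac1{\sqrt{2\pi}B_l},\qquad l=1,\dots,s.$$

**Remark 3.1.** By (15) below, $\varrho_l\le1/(8\sqrt{M_l})$. Thus (5) implies (4), and no separate assumption on $\varrho_l$ is needed. In terms of $B_l$, the arithmetic condition of Theorem 3.1 holds whenever
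$$M_l+\ln M_l-2\ln B_l\to\infty.$$
If the $K_l$ are bounded, then $\mathbf M\to\infty$ is enough, however fast the $B_l$ grow.

**Remark 3.2.** The term $\beta$ in (5) is attained when the $f_m$ are independent random signs. Theorems 5.1 and 5.2 show that the other two terms are attained. This is sharpness over the class of GUMs; particular classical schemes may admit better bounds. Theorem 5.3 shows that $1/2+c_0$ in (11) cannot be replaced by an arbitrarily large constant. We do not know the best constant there.

## 4. PROOFS OF THE GENERAL RESULTS

For a real r.v. $X$ put
$$[X]=(1-|Ee^{iX}|^2)^{1/2}=\big(2E\sin^2(X^*/2)\big)^{1/2}.$$
The second expression, Taylor's formula and $E|X^*|^3\le4E|X-EX|^3$ give
$$\big|[X+Y]-[X]\big|\le[Y],\qquad\operatorname{var}X-\tfrac23E|X-EX|^3\le[X]^2\le\operatorname{var}X.\tag{14}$$

Consider one GUM. Let $\nu$ be the measure $\sum_m\mathcal L(\xi_m^*)$ restricted to $\mathbb Z\setminus\{0\}$, and set
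$$d_m(u)=[u\xi_m]^2,\qquad D(u)=\sum_md_m(u)=\int(1-\cos ux)\,\nu(dx).$$
The function $\sqrt D$ is even and subadditive, and $D(u)\le B^2u^2$. Also $2B^2=\int x^2d\nu\le\int|x|^3d\nu\le4KB^2$ and $T\le1/(8K)$. Therefore
$$K\ge\tfrac12,\qquad M\le B^2T^2\le\frac1{64\varrho^2},\qquad D(u)\ge\tfrac{11}{12}B^2u^2\quad(u\in A_0).\tag{15}$$

The first lemma is a level-set estimate of a classical kind; compare Statulevičius (1965) and Halász (1977).

**Lemma 4.1.** *For $y>0$ one has $\operatorname{mes}\{u\in A_1:D(u)\le M+y\}\le C\varrho\sqrt y$. In particular,*
$$B\int_{A_1}e^{-aD(u)}du\le CKe^{-aM}\qquad(a\ge1/10),\tag{16}$$
$$\operatorname{mes}\{u:D(u)\le8M\}\le C\varrho\sqrt M.\tag{17}$$

**Proof.** If $M+y>1/(32\varrho^2)$, then $\varrho\sqrt y>1/8$ by (15), and the first assertion is trivial. Otherwise divide $A_1$ into at most $CK$ intervals of length at most $1/(100K)$. On an interval that meets the level set, subadditivity gives
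$$\varrho\sqrt{D(u)}\le32^{-1/2}+0.01<27^{-1/2}.$$
On this interval Hölder's inequality yields
$$2B^2-D''(u)=\int x^2(1-\cos ux)\,d\nu\le(4\varrho B^3)^{2/3}(4D(u))^{1/3}\le\tfrac43B^2.$$
Thus $D''\ge2B^2/3$ there. If two points $u,u'$ of the interval belong to the level set, then
$$M\le D\big((u+u')/2\big)\le M+y-B^2(u-u')^2/12.$$
Each interval therefore contributes at most $\sqrt{12y}/B$. This proves the first assertion, and integration over $y$ gives (16). For (17), the set $A_0$ contributes at most $C\sqrt M/B$, and $1/B\le2\varrho$. ∎

We now construct $L$. Let
$$A=\Big\{u\in A_1:\ D(u)\le2M,\ \sum_md_m^2(u)\le\kappa M\Big\}.$$
These are the frequencies at which the ch.f. of $\zeta$ can be nearly as large as $e^{-M/2}$. The next lemma finds one statistic correlated with all of them outside a very small set. The last part of its proof uses the sampling argument of Croot and Sisask (2010).

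**Lemma 4.2.** *Let $M\ge M_0$ and $K\ge e^{M/4}$. There are functions $h_m$ satisfying (7) and a set $\mathcal E\subset A$ with $\operatorname{mes}\mathcal E\le\varrho e^{-\kappa M}$ such that*
$$\sum_mE\,h_m(\xi_m)(1-\cos u\xi_m^*)\ge\kappa M,\qquad u\in A\setminus\mathcal E.\tag{18}$$

**Proof.** Put $a=\varrho e^{-\kappa M}$. If $\operatorname{mes}A\le a$, take $h_m=0$ and $\mathcal E=A$. Assume now that $\operatorname{mes}A>a$. With $\phi_m(u)=Ee^{iu\xi_m}$, define
$$Y_m^u(x)=E\big(1-\cos u(x-\xi_m)\big)-d_m(u)=-\operatorname{Re}\big((e^{iux}-\phi_m(u))\overline{\phi_m(u)}\big).$$
Then $|Y_m^u|\le2$, $EY_m^u(\xi_m)=0$ and $EY_m^u(\xi_m)^2\le d_m(u)$. Regard $Y^u=(Y_m^u)_m$ as a vector of the Hilbert space $\bigoplus_mL^2(\mathcal L(\xi_m))$.

The probability densities $p$ on $A$ with $p\le1/a$ form a non-empty, convex, weakly compact subset of $L^2(A)$. Choose $p$ in this set to minimize the norm of
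$$h=\int Y^up(u)\,du.$$
Then $h$ satisfies (7), and the left side of (18) equals $\langle h,Y^u\rangle$. Let
$$\mathcal E=\{u\in A:\langle h,Y^u\rangle<\|h\|^2\}.$$
By minimality, $\int\langle h,Y^u\rangle p_1(u)du\ge\|h\|^2$ for every admissible density $p_1$. The uniform density on $\mathcal E$ cannot be admissible, so $\operatorname{mes}\mathcal E<a$. It remains to prove that $\|h\|^2\ge\kappa M$. Suppose this is false.

Set
$$\hat p(x)=\int e^{iux}p(u)du,\qquad k(x)=1-\operatorname{Re}\hat p(x),\qquad\bar d_m=\int d_m(u)p(u)du.$$
Since $|e^{iux}-\phi_m(u)|^2=d_m(u)+2Y_m^u(x)$, we have
$$k(x-x')=\tfrac12\int|e^{iux}-e^{iux'}|^2p(u)du\le\big(\bar d_m+2h_m(x)\big)+\big(\bar d_m+2h_m(x')\big).$$
By Jensen's inequality $\sum_m\bar d_m^2\le\kappa M$. Hence
$$\int k^2d\nu\le4\sum_m\bar d_m^2+16\|h\|^2\le20\kappa M,\qquad\nu\{k>1/2\}\le0.08M.\tag{19}$$

Let $r=128$ and draw $u_1,\dots,u_r$ independently with density $p$. Then
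$$E\int\Big|\frac1r\sum_je^{iu_jx}-\hat p(x)\Big|^2d\nu=\frac1r\int(1-|\hat p|^2)d\nu\le\frac2r\int k\,d\nu\le\frac M{32}.$$
Let $\mathcal G\subset A^r$ consist of the tuples for which the integral on the left is at most $M/16$. Its probability is at least $1/2$, so $\operatorname{mes}\mathcal G\ge a^r/2$.

Suppose that the translates $\mathcal G+(v,\dots,v)$ and $\mathcal G+(v',\dots,v')$ intersect in the torus. The triangle inequality in $L^2(\nu)$ gives
$$\int|\hat p(x)|^2\,|e^{ivx}-e^{iv'x}|^2d\nu\le M/4.$$
Since $|\hat p|\ge1/2$ on $\{k\le1/2\}$, this and (19) imply
$$D(v-v')\le M/2+0.16M<M.$$
Therefore $v-v'\in A_0$, and $|v-v'|\le2\sqrt M/B$ by (15).

A maximal subset of $A$ with mutual distances greater than $2\sqrt M/B$ has at least $aB/(4\sqrt M)$ points. The corresponding translates of $\mathcal G$ are disjoint. They lie in $\{D\le8M\}^r$ by subadditivity. Thus (17) gives
$$\frac{aB}{4\sqrt M}\cdot\frac{a^r}2\le(C\varrho\sqrt M)^r,\qquad\text{that is,}\qquad K\le CM^{129/2}e^{0.129M}.$$
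For $M\ge M_0$ this contradicts $K\ge e^{M/4}$. ∎

From now on assume (11). Take $h_m$ from Lemma 4.2 if $K\ge e^{M/4}$, and take $h_m=0$ otherwise.

Let $z=\theta+iy$ with $|z|\le3\theta_0$, and let $P_\theta$ have density $e^{\theta L}/Ee^{\theta L}$. The $\xi_m$ remain independent under $P_\theta$. Since $1\le Ee^{\theta h_m}\le1+\theta^2Eh_m^2$, we have $Ee^{\theta L}\le e^{18\theta_0^2M}$. The density of the new law of each $\xi_m$ with respect to the old one lies between $e^{-12\theta_0}$ and $2$. Put $d_m(z,u)=[yh_m+u\xi_m]^2$, computed under $P_\theta$, and define
$$D(z,u)=\sum_md_m(z,u),\qquad H(z,u)=D(z,u)+\tfrac12\sum_md_m^2(z,u),$$
$$U(z,u)=Ee^{\theta L}\cdot\exp\{-(\tfrac12-c_0)H(z,u)\}.$$

**Lemma 4.3.** *(i) If $|z|\le3\theta_0$, then $B\int_{A_0}U(z,u)du\le Ce^{36\theta_0^2M}$.*

*(ii) If $|z-\theta_0|=\kappa\theta_0/10$ or $z=3\theta_0$, then $B\int_{A_1}U(z,u)du\le Ce^{(18\theta_0^2-c_0)M}$.*

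**Proof.** The bounds on the densities and (14) give
$$d_m(\theta,u)\ge e^{-24\theta_0}d_m(u),\qquad\big|\sqrt{d_m(z,u)}-\sqrt{d_m(\theta,u)}\big|\le|y|\sqrt{2Eh_m^2}.\tag{20}$$
By Minkowski's inequality,
$$\sqrt{D(z,u)}\ge\sqrt{D(\theta,u)}-2|y|\sqrt M.\tag{21}$$
Hence $H(z,u)\ge D(u)/3-36\theta_0^2M$. Together with (15) this proves (i).

For (ii), put
$$\mathcal I(S)=B\int_S\exp\{-(\tfrac12-c_0)H(z,u)\}du.$$
We must show that $\mathcal I(A_1)\le Ce^{-c_0M}$. On $A_1$ we have $D(u)\ge M$, so (20) and (21) give
$$D(z,u)\ge(1-36\theta_0)D(u),\qquad(\tfrac12-c_0)H(z,u)\ge(\tfrac12-19\theta_0)D(u).\tag{22}$$
If $K<e^{M/4}$, then (16) gives $\mathcal I(A_1)\le CKe^{-0.4M}$, which suffices. Otherwise (16), (22) and Lemma 4.2 give
$$\mathcal I(A_1\cap\{D>2M\})\le CKe^{-0.7M},\qquad\mathcal I(\mathcal E)\le Ke^{-(1/2+\kappa-19\theta_0)M}.$$
Both bounds suffice by (11).

The rest of $A_1$ has measure at most $C\varrho\sqrt M$. We claim that on it
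$$H(z,u)\ge(1+8c_0)M.\tag{23}$$
Its contribution is then at most $CK\sqrt Me^{-(1/2+2.9c_0)M}\le Ce^{-c_0M}$, as required. There are two cases.

Suppose first that $\sum_md_m^2(u)>\kappa M$. By (20),
$$d_m(z,u)\ge e^{-24\theta_0}d_m(u)-2|y|\sqrt{2Eh_m^2}.$$
Minkowski's inequality gives $\sum_md_m^2(z,u)\ge\kappa M/4$. With (22) we obtain $H\ge(1-36\theta_0+\kappa/8)M$, which implies (23).

Otherwise $u\in A\setminus\mathcal E$. We have
$$d_m(\theta,u)=(Ee^{\theta h_m})^{-2}\,E\big[e^{\theta(h_m(\xi_m)+h_m(\xi_m'))}(1-\cos u\xi_m^*)\big].$$
Using $e^x\ge1+x$, $(Ee^{\theta h_m})^{-2}\ge1-8\theta^2$ and (18), we get
$$D(\theta,u)\ge(1-8\theta^2)(1+2\kappa\theta)M.$$
Here $0.9\theta_0\le\theta\le3\theta_0$ and $|y|\le\kappa\theta_0/10$. Therefore (21) yields
$$\sqrt{D(z,u)/M}\ge1+0.7\kappa\theta_0-81\theta_0^2\ge1+4c_0,$$
which again implies (23). ∎

**Lemma 4.4.** *For real $t,u_l$ and $|z_l|\le3\theta_0$,*
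$$\Big|E\exp\Big\{itG+\sum_l(z_lL_l+iu_l\zeta_l)\Big\}\Big|\le e^{C(s)t^2}\prod_lU_l(z_l,u_l).$$

**Proof.** Write $z_l=\theta_l+iy_l$. Under the product of the measures $P_{\theta_l}$, put
$$X_m=\sum_l(y_lh_{l,m}+u_l\xi_{l,m}),\qquad a_m=[X_m],\qquad b_m=[t\tilde g_m+X_m].$$
The left side of the assertion equals $\prod_lEe^{\theta_lL_l}\prod_m(1-b_m^2)^{1/2}$. By (14) and the bound on the densities, $\sum_m(a_m-b_m)^2\le2^st^2$.

Let $\chi(a)=\min\{-\ln(1-a^2),2s\}$. The function $\sqrt\chi$ is Lipschitz on $[0,1]$ with constant $C(s)$. Hence
$$-\ln(1-b_m^2)\ge\chi(b_m)\ge(1-2c_0)\chi(a_m)-C(s)(a_m-b_m)^2.$$
With $d_{l,m}=d_{l,m}(z_l,u_l)$, independence gives $1-a_m^2=\prod_l(1-d_{l,m})$. Since $d+d^2/2\le\min\{-\ln(1-d),2\}$ on $[0,1]$, we get
$$\chi(a_m)\ge\sum_l(d_{l,m}+d_{l,m}^2/2).$$
Summation over $m$ completes the proof. ∎

The last lemma is standard; compare Lemma 2 of Quine and Robinson (1982). Put $\varepsilon=\beta+\mathbf M^{-1/2}$.

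**Lemma 4.5.** *For each GUM,*
$$\frac B{\sqrt{2\pi}}\int_{A_0}Ee^{iu(\zeta-n)}du=1+O(M^{-1/2}).\tag{24}$$
*If $|t|\le(2(s+1)^2\beta)^{-1}$, then*
$$|\Theta(t)-\Theta(0)e^{-t^2/2}|\le C(s)\varepsilon|t|e^{-t^2/4}.$$

**Proof.** Let $X_m$ be the vector with coordinates $\tilde g_m$ and $(\xi_{l,m}-E\xi_{l,m})/B_l$, $l\le s$. Let $\psi_m$ be its ch.f., and put $\Psi=\prod_m\psi_m$. The covariance matrices of the $X_m$ sum to the identity, and $\sum_mE\|X_m\|^3\le C(s)\varepsilon$ by (15).

Let $x=(t,\tau_1,\dots,\tau_s)$ with $|\tau_l|\le B_lT_l$. By (14),
$$\sum_m[\langle x,X_m\rangle]^2\ge\|x\|^2-\tfrac23(s+1)^2\Big(|t|^3\beta+\sum_l|\tau_l|^3\varrho_l\Big)\ge\tfrac23\|x\|^2.$$
Thus $\prod_{j\ne m}|\psi_j(x)|\le2e^{-\|x\|^2/3}$. The numbers $e_m=E\tilde g_m\langle x,X_m\rangle$ sum to $t$, and Taylor's formula gives $|\partial_t\psi_m+e_m\psi_m|\le2\|x\|^2E\|X_m\|^3$. Consequently,
$$|\partial_t\Psi+t\Psi|\le C(s)\varepsilon\|x\|^2e^{-\|x\|^2/3}.$$
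Integration over $\tau$ gives $|\Theta'(t)+t\Theta(t)|\le C(s)\varepsilon e^{-t^2/4}$. The second assertion follows by integrating the derivative of $e^{t^2/2}\Theta(t)$.

The same computation in one variable gives
$$|Ee^{i\tau(\zeta-n)/B}-e^{-\tau^2/2}|\le C\varrho|\tau|^3e^{-\tau^2/3},\qquad|\tau|\le BT.$$
Since $BT\ge\sqrt M$ and $\varrho\le M^{-1/2}$, this proves (24). ∎

**Proof of Theorem 3.3.** Note that $c_0=12500\,\theta_0^2$, while $2^{-J}\le e^{-69\theta_0^2M}$ and $10^{4J}\le Ce^{922\theta_0^2M}$. Hence (15) and Lemma 4.3 give, for each GUM,
$$\int U\,d\omega^0\le C,\qquad\int U\,d|\omega^1|\le Ce^{-cM}.\tag{25}$$
By (8), Fourier inversion, Lemma 4.4 with $t=0$ and Lemma 4.3,
$$\sqrt{2\pi}B\,E\big[|W-W'|;\zeta=n\big]\le2^{-J}B\int_{-\pi}^{\pi}U(3\theta_0,u)du\le Ce^{-cM}.\tag{26}$$
Taking expectations in (9) and using (24)–(26), we obtain
$$\sqrt{2\pi}B\,E[W;\zeta=n]=1+O(M^{-1/2}).\tag{27}$$
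As $W\le1$, this proves $Q_l\ge1-CM_l^{-1/2}$. In particular $Q_l\ge1/2$ when $M_0$ is large.

Multiply the $s$ identities (9) together and by $e^{itG}$, and take expectations. The term containing only the measures $\omega_l^0$ is $\Theta(t)$. By Lemma 4.4 and (25), the other terms total at most $C(s)e^{C(s)t^2-c\mathbf M}$. Moreover,
$$\Big|\prod_lW_l'-\prod_lW_l\Big|\le\prod_l\big(W_l+|W_l-W_l'|\big)-\prod_lW_l.$$
By independence, (26) and (27), replacing $W_l'$ by $W_l$ costs at most $C(s)e^{-c\mathbf M}$.

Put $t_0=c(s)/\varepsilon$ with $c(s)$ sufficiently small. The preceding estimates and Lemma 4.5 give, for $|t|\le t_0$,
$$\Big|\int e^{itx}\mu(dx)-\Theta(0)e^{-t^2/2}\Big|\le C(s)\big(\varepsilon|t|e^{-t^2/4}+e^{-c\mathbf M}\big).\tag{28}$$

We may assume $t_0\ge1$, since otherwise (12) is trivial. We may also intersect $I$ with $[-\sqrt{\mathbf M},\sqrt{\mathbf M}]$, which changes $\Phi(I)$ by at most $C\varepsilon$.

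We use Selberg's minorant (see Vaaler, 1985). For a bounded interval $I$ there is a continuous integrable function $S\le\mathbf I_I$ with $\int(\mathbf I_I-S)dx=2\pi/t_0$, whose Fourier transform $\hat S$ vanishes outside $[-t_0,t_0]$. In our case $|\hat S(t)|\le C\min(\sqrt{\mathbf M},|t|^{-1})$. Fourier inversion, (28) and $t_0\le\sqrt{\mathbf M}$ now yield
$$\mu(I)\ge\int S\,d\mu\ge\Theta(0)\int S\,d\Phi-C(s)\varepsilon\ge\Phi(I)-C(s)\varepsilon.$$
The last step uses $|\Theta(0)-1|\le C(s)\mathbf M^{-1/2}$, which follows from (24). By (10), this proves (12).

Applying (12) to $(-\infty,x)$ and $[x,\infty)$ gives $\Delta\le\max(0,1-1/Q)+C(s)\varepsilon$. The lower bounds on the $Q_l$ turn this into (13). ∎

**Proof of Theorems 3.1 and 3.2.** Inequality (5) is trivial unless $\mathbf M\ge M_0$ and $K_le^{-M_l/2}\le1$ for all $l$. In that case (11) holds. Since $|Ee^{iu\zeta}|\le e^{-D(u)/2}$, relations (16) and (24) give
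$$Q_l\le1+CM_l^{-1/2}+CK_le^{-M_l/2}.$$
Now use (13) and $1-1/Q\le\ln Q\le\sum_l(Q_l-1)$. Theorem 3.1 follows from (5), because $K_l\ge1/2$ forces $\mathbf M\to\infty$. ∎

**Proof of Theorem 3.4.** We use only the $l$th GUM. Take $f_m=h_m+\varsigma_m$, where the $\varsigma_m$ are independent random signs for $m\le\lceil M\rceil$ and zero otherwise. Then
$$\Lambda=0,\qquad\gamma^2B^2\le\sum_mEh_m^2\le2M,\qquad M\le\sigma^2\le4M.$$
By (7) and (15), $\sum_mE|g_m|^3\le C(M+M^{3/2}\varrho)\le CM$. Hence $\beta\le CM^{-1/2}$.

If $L\ge-\theta_0M$, then $W\ge P\{Poi(J/100)\le J\}\ge1-e^{-J}$. Thus (27) implies
$$P\{L\ge-\theta_0M\mid\zeta=n\}\le1/Q_l+CM^{-1/2}.$$
By Chebyshev's inequality $P\{\sum_m\varsigma_m\ge\theta_0M/2\}\le C/M$. Therefore
$$P\{R<-\theta_0M/2\}\ge1-1/Q_l-CM^{-1/2},$$
whereas $\Phi(-\theta_0M/2\sigma)\le C/M$. ∎

## 5. Applications: extremal models

In this section $s=1$, so $T=1/(8K)$. There are $N$ cells, and the functions $f_m$ are non-random. Let
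$$\Delta_*=\inf_{a\in\mathbb R,\ b>0}\ \sup_x|P\{R<a+bx\}-\Phi(x)|\le\Delta.$$
An atom of $R$ of mass $x$ forces $\Delta_*\ge x/2$. We also use two elementary facts: $K\ge\min_m\sqrt{\operatorname{var}\xi_m}$, and $K$ does not exceed any common bound for the $|\xi_m-E\xi_m|$.

### 5.1. Allocation in packets with rare perturbations

**Example 5.1.1.** Let $k\ge2$ be an integer, $\lambda\ge2$ and $N\ge2000\lambda^2$. Put $p=\lambda/N$ and $q=1000p$. Let the $\xi_m$ be independent copies of
$$\xi=2k+kY+Z,$$
where $Y$ and $Z$ are independent, $P\{Y=\pm1\}=q/2$ and $P\{Y=0\}=1-q$. With probability $1-p$ we put $Z=0$. With probability $p$ the cell is *perturbed*, and $Z$ is the difference of two independent uniform r.v.s on $\{0,\dots,k-1\}$. Here $n=2kN$. Let $R$ be the number of frequencies not divisible by $k$.

**Theorem 5.1.** *In this model $k/2\le K\le2k$, $2\lambda-1\le M\le2\lambda$, $B\asymp K\sqrt M$, $\beta\le CM^{-1/2}$, and*
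$$\Delta_*\ge c\min\big(1,Ke^{-M/2}\big).$$

**Remark 5.1.** With Theorem 3.2 this gives $\Delta_*\asymp\Delta\asymp Ke^{-M/2}$ whenever $M^{-1/2}\le Ke^{-M/2}\le1$.

Now fix $\delta>0$, take $k=\lceil\delta e^\lambda\rceil$ and let $\lambda\to\infty$. Then $\beta\to0$, $\varrho\to0$, $M\to\infty$ and $M-2\ln K\ge2\ln(1/\delta)-C$. Yet $R$ is not asymptotically normal under any normalization. Hence the divergence in Theorem 3.1, or in Remark 3.1, cannot be replaced by any fixed lower bound.

**Proof of Theorem 5.1.** We have $qk^2\le\operatorname{var}\xi\le2qk^2$, $E|\xi-2k|^3\ge qk^3$ and $|\xi-2k|\le2k$. This gives the bounds on $K$ and shows that $B^2\asymp\lambda k^2$.

Put $S=\sin(ku/2)$ and $F=S^2/(k\sin(u/2))^2\le1$. Then
$$|Ee^{iu\xi}|^2=(1-2qS^2)^2(1-p+pF)^2\le\exp\{-4qS^2-2p+2pF\}.$$
For $\pi/k\le u\le\pi$ we have $F\le S^2$. For $T\le u\le\pi/k$ we have $4qS^2\ge4q\sin^2(1/32)\ge2p$. In both cases $|Ee^{iu\xi}|^2\le e^{-2p}$, so
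$$M\ge N(1-e^{-2p})\ge2\lambda-1.$$
Evaluation at $u=2\pi/k$ gives $M\le2\lambda$.

The r.v. $\mathbf I\{k\nmid\xi\}$ has mean $p(1-1/k)$, and $\gamma=0$ by symmetry. Hence $\beta\le1/\sigma\le C\lambda^{-1/2}$.

The ch.f. of $Y$ is non-negative, so $\pi_0=P\{\sum_mY_m=0\}$ is the largest atom of $\sum_mY_m$. Given any non-empty set of perturbed cells, $\sum_mZ_m$ is uniform modulo $k$. Therefore
$$P\{\zeta=n,\text{ no cell is perturbed}\}=(1-p)^N\pi_0,$$
$$P\{\zeta=n,\text{ some cell is perturbed}\}\le\pi_0/k.$$
It follows that $P\{R=0\}\ge x/(1+x)$, where $x=k(1-p)^N\asymp Ke^{-M/2}$. ∎

### 5.2. A four-point model

**Example 5.2.1.** Let $k\ge2$, and let $N\ge k^2$ be even. Let the $\xi_m$ be uniform on $\{0,1,k,k+1\}$, so that $n=N(k+1)/2$. Again let $R$ be the number of frequencies not divisible by $k$.

**Theorem 5.2.** *In this model $k/2\le K\le k$, $M\asymp N/k^2$, $\beta+\varrho\le CN^{-1/2}$, and*
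$$\Delta_*\ge cM^{-1/2}.$$

**Remark 5.2.** Take $k=\lfloor c_1\sqrt{N/\ln N}\rfloor$ with $c_1$ small. Then $\beta$, $\varrho$ and $Ke^{-M/2}$ are all $O(N^{-1/2})$, while $\Delta_*\asymp(\ln N)^{-1/2}$.

**Proof of Theorem 5.2.** Write $\xi=kY+Z$ with independent fair Bernoulli r.v.s $Y$ and $Z$. The bounds on $K$ and $\varrho$ are immediate. We have
$$D(u)=N\big(1-\cos^2(ku/2)\cos^2(u/2)\big).$$
This is at least $cN$ on $[T,\pi/k]$ and at least $N/k^2$ on $[\pi/k,\pi]$. At $u=2\pi/k$ it is at most $\pi^2N/k^2$. Hence $M\asymp N/k^2$.

Here $f_m(\xi_m)=Z_m$ and $\gamma=1/(k^2+1)$. Thus $|g_m|\le1$ and $\sigma^2\ge N/5$, which bounds $\beta$.

The possible values of $R$ have the form $N/2+kj$, with probabilities proportional to $\binom N{N/2+kj}\binom N{N/2-j}$. By unimodality of the binomial coefficients,
$$\sum_j\binom N{N/2+kj}\le\binom N{N/2}+\frac{2^N}k\le C\frac{\sqrt N}k\binom N{N/2}.$$
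The second factor $\binom N{N/2-j}$ is largest at $j=0$. Hence $P\{R=N/2\}\ge ck/\sqrt N$. ∎

### 5.3. A model beyond the range (11)

**Theorem 5.3.** *For every large even $N$ there are a GUM with $N$ cells and a statistic (2) such that*
$$M\ge cN,\qquad\ln K\le CM,\qquad Q=1,\qquad\beta\le CN^{-1/2},$$
*but $R=0$ almost surely and $\Delta\to1$ as $N\to\infty$.*

**Proof.** Choose a prime $k$ between $4^N$ and $2\cdot4^N$. There exist $a_1,\dots,a_N\in\{0,\dots,k-1\}$ with two properties:

(a) no non-trivial combination of the $a_m$ with coefficients $0,\pm1$ is divisible by $k$;

(b) for each $j\not\equiv0\pmod k$, at least $N/2$ of the numbers $ja_m/k$ are at distance at least $10^{-3}$ from the integers.

Indeed, for independent uniform $a_m$ the probabilities of failure are at most $3^N/k$ and $k2^N(0.003)^{N/2}$. Both tend to zero.

Put $\xi_m=k+kY_m+a_mZ_m$, with all $Y_m,Z_m$ independent. Here $Y_m$ is a fair Bernoulli r.v., $P\{Z_m=0\}=p$ and $P\{Z_m=\pm1\}=(1-p)/2$, where $1/5\le p\le1/3$. Then $n=3kN/2$, $k/2\le K\le3k/2$, $B\asymp k\sqrt N$, and
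$$|Ee^{iu\xi_m}|=|\cos(ku/2)|\cdot|p+(1-p)\cos ua_m|.$$
Write $u\in[T,\pi]$ as $2\pi j/k+v$ with $|v|\le\pi/k$. If $|v|\ge10^{-3}/k$, the first factor is at most $1-c$. Otherwise $j\not\equiv0\pmod k$, because $T\ge1/(12k)$. By (b), the second factor is then at most $1-c$ for at least half of the indices. Thus $M\ge cN$ and $\ln K\le CM$.

By (a), the event $\zeta=n$ forces $Z_m=0$ for all $m$. Consequently
$$Q=\sqrt{2\pi}B\,p^N2^{-N}\binom N{N/2}\asymp(4p)^N.$$
As $Q$ is continuous in $p$, for large $N$ we can choose $p\in[1/5,1/3]$ with $Q=1$.

Let $R$ count the frequencies not divisible by $k$. Then $R=0$ almost surely. On the other hand $f_m(\xi_m)=\mathbf I\{Z_m\ne0\}$, so $\gamma=0$, $\Lambda=N(1-p)$, $\sigma^2=Np(1-p)$ and $\beta\le1/\sigma$. Hence $\Delta\ge1-\Phi(-\Lambda/\sigma)\to1$. ∎
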